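\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]

\newcommand{\real}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\gU}{\mathcal{U}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\fW}{\mathfrak{W}}
\newcommand{\fH}{\mathfrak{H}}
\newcommand{\fE}{\mathfrak{E}}
\newcommand{\fN}{\mathfrak{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Gal}{\operatorname{Gal}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ima}{\operatorname{im}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}

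\begin{document}

\title{Order Reduction of Discrete-Time Generalized Riccati Equations:\\ A Sharp Generic Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ntogramatzidis and Ferrante reduce the constrained generalized discrete-time algebraic Riccati equation to a terminal equation of some order $k$, and thereby compute all solutions on a subspace $\gU$ of codimension $k$. We show that, generically, a much larger class of finite procedures can do no better. These procedures may use exact arithmetic, elementary functions, singular value and symmetric eigenvalue decompositions of any size, and, in orders below $k$, arbitrary eigenvalue problems and unmixed solutions of Riccati equations. If $k\ge5$ and the terminal closed loop has a non-real eigenvalue, they cannot find $x^\top Xx$ for even one solution $X$ and one vector $x\notin\gU$. This is proved for almost all positive definite weights on any reachable pair, and for almost all output weights and output injections on any system with a non-zero transfer matrix and no non-zero invariant zeros. In the same families, if $k\le4$ or the eigenvalues are real, such a procedure generically finds every solution.
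\end{abstract}

\section{Introduction}

We study how much of a real symmetric solution $X$ of
\begin{gather}
X=A^\top XA-(A^\top XB+S)(R+B^\top XB)^\dagger(B^\top XA+S^\top)+Q, \label{gdare}\\
\ker(R+B^\top XB)\subseteq\ker(A^\top XB+S) \label{kercond}
\end{gather}
can be found in finitely many steps of linear algebra. The data form a Popov triple $\Sigma=(A,B;\Pi)$, with $A\in\real^{n\times n}$, $B\in\real^{n\times m}$ and
\[
\Pi=\bmat{Q&S\\S^\top&R}=\Pi^\top\ge0,
\]
and $\dagger$ is the Moore--Penrose inverse. We write CGDARE($\Sigma$) for the constrained generalized discrete-time algebraic Riccati equation (\ref{gdare}--\ref{kercond}). When $(A,B)$ is stabilizable, it has a least positive semidefinite solution $\bar X$, and $x^\top\bar Xx$ is the optimal linear quadratic cost from the initial state $x$ \cite[Theorem 2.1]{FN}.

Methods for lowering the order of discrete-time Riccati equations are given in \cite{HH,F04,FW}. Ntogramatzidis and Ferrante \cite{NF} treat the whole solution set of an arbitrary CGDARE. By repeated null-space computations they write every solution as
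\begin{equation}\label{decomp}
X=X_0+T\Delta T^\top,
\end{equation}
where $X_0$ and $T\in\real^{n\times k}$ are explicit and $\Delta$ solves a regular Riccati equation, or a Stein equation, of order $k$. In particular, $x^\top Xx$ is known for every $x$ in $\gU=\ker T^\top$. Later work removes imaginary-axis eigenvalues in continuous time \cite{NAF}. All these results are upper bounds on the order that remains to be dealt with.

One may hope to go further with the other robust tools of linear algebra. For example, singular value decompositions of larger auxiliary matrices might expose one more direction, or split the remaining equation into several smaller ones. Counting solutions does not exclude this, because a sequence of small equations can have many solutions. The Abel--Ruffini theorem does not exclude it either, because a singular value decomposition already solves equations that are unsolvable by radicals. In fact, we shall see that one symmetric eigenvalue problem finishes the computation when the relevant eigenvalues are real and simple.

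The purpose of this paper is to show that otherwise, for $k\ge5$ and generic data in two broad classes of families, nothing further can be obtained. The subspace $\gU$ is then \emph{exactly} the set of states at which the quadratic form of a solution can be evaluated by these tools, even with the help of polynomial equations of degree less than $k$ (Theorem \ref{main}). The second class of families allows any structure at the origin and at infinity, and includes systems that are not left invertible, for which the standard Riccati equation has no solution. We know of no earlier lower bound of this kind for the reduction of Riccati equations.

Several ingredients are borrowed. Galois groups are used to rule out exact algorithms in \cite{Bajaj}, and in \cite{BDEG} with a root finder of bounded degree. The idea that a device which produces only real roots is limited by the presence of non-real ones appears in Gleason's analysis of the angle trisector \cite{Gleason}. We handle elementary functions by the classical trace and norm argument of differential algebra \cite{Ros}. The Galois group of the general reciprocal polynomial is classical, and the algebraic structure of parametric spectral factorization is studied in \cite{AHKY}. The description of Riccati solutions by inverses of principal submatrices is a form of Willems' classification \cite{Willems,AF}. Our contribution is to carry the Galois group through the singular reduction (Proposition \ref{full}), to show that the part of it which survives any computation moves every value $x^\top Xx$ outside $\gU$ (Proposition \ref{value}), and to deduce the sharp bound.

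\section{Problem formulation and preliminaries}\label{sec2}

We first state the reduction of \cite[Lemma 2, Theorems 1 and 2, Section 4.2]{NF}. The feedback $u\mapsto u-R^\dagger S^\top x$ leaves the solution set unchanged and makes $S=0$; it is applied before each step and after the last. Let $\mathcal V=\ker A$ if $A$ is singular, and $\mathcal V=A^{-1}B\ker R$ otherwise. If $\mathcal V\ne\{0\}$, take an orthogonal matrix $V=[\,V_1\ \ V_2\,]$ with $\ima V_2=\mathcal V$ and set
\begin{equation}\label{step}
A_1=V_1^\top AV_1,\quad B_1=V_1^\top B,\quad
\Pi_1=[\,AV_1\ \ B\,]^\top Q\,[\,AV_1\ \ B\,]+\diag(0,R).
\end{equation}
The solutions of CGDARE($\Sigma$) are the matrices $Q+V_1\Delta_1V_1^\top$, where $\Delta_1$ solves CGDARE($\Sigma_1$) and $\Sigma_1=(A_1,B_1;\Pi_1)$. The step is repeated until $\mathcal V=\{0\}$. Then $B\ker R=\{0\}$, and the inputs in $\ker R$ are deleted.

The outcome is (\ref{decomp}), where $T$ has orthonormal columns and $\Delta$ ranges over the solutions of the \emph{terminal equation}
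\begin{equation}\label{terminal}
\Delta=\hat A^\top\Delta\hat A-\hat A^\top\Delta\hat B(\hat R+\hat B^\top\Delta\hat B)^{-1}\hat B^\top\Delta\hat A+\hat Q,
\qquad \det\hat A\ne0,\quad \hat R>0.
\end{equation}
This is a Stein equation if no input is left. We call its order the \emph{terminal order}, and we put $\gU=\ker T^\top$. With $\Gamma=\hat B\hat R^{-1}\hat B^\top$, the matrix
\begin{equation}\label{Z}
Z=\bmat{I&\Gamma\\0&\hat A^\top}^{-1}\bmat{\hat A&0\\-\hat Q&I}
\end{equation}
is symplectic. The graph $\ima\smat{I\\ \Delta}$ of any solution of (\ref{terminal}) is $Z$-invariant, and $Z$ acts on it as the closed-loop matrix \cite{LR}. A solution is \emph{unmixed} if its graph is a sum of root subspaces of $Z$; we use the same word for the corresponding $X$. A stabilizing solution of (\ref{terminal}) is unmixed. If the eigenvalues of $Z$ are simple, every solution is unmixed, and its graph uses one eigenvalue from each reciprocal pair.

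Next we specify the algorithms. A \emph{direct procedure of degree $d$} is a computation tree, possibly infinite, which reads real inputs, may introduce arbitrary real constants, branches on signs, and performs the following operations exactly:
\begin{description}
\item[(P1)] arithmetic operations and real radicals of positive numbers;
\item[(P2)] the ordered eigenvalues of a real symmetric matrix of any order;
\item[(P3)] the real and imaginary parts of the roots, in lexicographic order, of a monic complex polynomial of degree at most $d$;
\item[(P4)] the functions $\exp$, $\log$, $\sin$, $\cos$ and $\arctan$.
\end{description}
An output is produced after finitely many operations, but their number need not be bounded. The procedure is \emph{algebraic} if its constants are rational and it does not use (P4).

Elimination and Gram--Schmidt orthogonalization give null spaces, pseudo-inverses and solutions of linear matrix equations by (P1). Thus the reduction above uses (P1) only, and we fix one such implementation. Adding (P2) gives Hermitian eigenvalue, singular value and polar decompositions of every size. Adding (P3) solves every eigenvalue problem of order at most $d$.

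Moreover, \emph{a procedure of degree $d$ can compute the unmixed solutions of any CGDARE of order at most $d$}. Indeed, if the terminal order is $j\le d$, then $z^{-j}\det(zI-Z)$ is a polynomial of degree $j$ in $w=z+z^{-1}$. Its roots give the eigenvalues of $Z$ by square roots, and the root subspaces of $Z$ are null spaces. A lower bound on $d$ therefore applies to schemes that call for unmixed solutions of any finite number of smaller Riccati equations, chosen adaptively.

We consider families $\Sigma(\theta)$, $\theta\in\Theta$, of two types. Each has an \emph{index} $k$, assumed positive, which will turn out to be its generic terminal order.
\begin{description}
\item[Type I.] Fix a reachable pair $(A,B)$. The parameter is $\theta=\Pi>0$, and $k=n$.
\item[Type II.] Fix a system $(A,B,C,D)$ with $p$ outputs, whose transfer matrix has normal rank $r\ge1$ and whose system matrix
\[
P(z)=\bmat{A-zI&B\\C&D}
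\]
has rank $n+r$ for every complex $z\ne0$. The parameter is $\theta=(J,W)$, with $J\in\real^{n\times p}$ and $W=W^\top>0$, and
\[
\Sigma(\theta)=\bigl(A+JC,\ B+JD;\ [\,C\ \ D\,]^\top W\,[\,C\ \ D\,]\bigr).
\]
The index $k$ is the sum of the left Kronecker indices of $P$.
\end{description}
The output injection $J$ does not alter the Kronecker structure of $P$, so a family of type II retains the singular structure of the given system. Procedures receive $\theta$ as input, and ``null set'' and ``almost all'' refer to Lebesgue measure on the open set $\Theta$.

\section{Mathematical preliminaries}

We start with an invariant of the reduction. Let $\gR=\real[z,z^{-1}]$, which is a principal ideal domain. We write $\doteq$ for equality up to a unit $cz^j$, and $M^\sim(z)=M(z^{-1})^\top$. Put $F=[\,A\ \ B\,]$, $G=[\,I_n\ \ 0\,]$ and
\[
E_\Sigma=\bmat{0&F-zG\\(F-zG)^\sim&\Pi}.
\]
Up to a permutation and a scaling of columns, this is the extended symplectic pencil. Let $\chi_\Sigma$ be the product of its non-zero invariant factors over $\gR$. This product is unaffected by unimodular transformations and by adjoining identity or zero blocks.

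\begin{lemma}\label{inv}
For every Popov triple, $\chi_\Sigma\doteq\det(zI-Z)$. Hence the number of non-zero roots of $\chi_\Sigma$, with multiplicity, is twice the terminal order.
\end{lemma}

\begin{proof}
Feedback acts on $E_\Sigma$ by a constant congruence, and deleting inputs removes zero rows and columns. Consider a step (\ref{step}), with $S=0$. The identity
\[
F^\top QF-G^\top QG=(F-zG)^\sim QF+z^{-1}G^\top Q\,(F-zG)
\]
shows that block row and column operations replace $\Pi$ by $\Pi'=F^\top QF+\diag(0,R)$. For either choice of $\mathcal V$ there is a matrix $U$ with $AV_2+BU=0$ and $RU=0$. With $N=\smat{V_1&0&V_2\\0&I&U}$, which is non-singular, we get
\[
V^\top(F-zG)N=\bmat{A_1-zI&B_1&0\\ \star&\star&-zI},\qquad N^\top\Pi'N=\diag(\Pi_1,0).
\]
In these coordinates the last block column of the pencil has the single non-zero block $-zI$, and the last block row has the single non-zero block $-z^{-1}I$. Pivoting on them gives $\diag(E_{\Sigma_1},I)$.

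For the terminal triple, the Schur complement of $\hat R$ in the pencil is $\smat{-\Gamma&\hat A-zI\\ \hat A^\top-z^{-1}I&\hat Q}$. By (\ref{Z}), its determinant is $\det(zI-Z)$ up to a unit.
\end{proof}

\begin{lemma}\label{formula}
Let $\Pi=[\,C\ \ D\,]^\top W[\,C\ \ D\,]$ with $W>0$, and let $P(z)$ have rank $n+r$ for all $z\ne0$. Let $L=[\,L_1\ \ L_2\,]$ be a polynomial matrix with $q=p-r$ rows, partitioned as the rows of $P$, such that $LP=0$ and $L(z)$ has full row rank for all $z\ne0$. Then
\[
\chi_\Sigma\doteq\det(L_2W^{-1}L_2^\sim).
\]
\end{lemma}

\begin{proof}
Let $\Xi=\diag(0_n,-W^{-1})$. The pencil $E_\Sigma$ is the Schur complement of $-W^{-1}$ in $\smat{\Xi&P\\P^\sim&0}$. There are unimodular $U_1,U_2$ over $\gR$ with $U_1PU_2=\diag(I_{n+r},0)$. The rows of $L$ are a basis of the left kernel of $P$, so they may be taken as the last $q$ rows of $U_1$. Multiply $\smat{\Xi&P\\P^\sim&0}$ by $\diag(U_1,U_2^\sim)$ on the left and by $\diag(U_1^\sim,U_2)$ on the right, and pivot on the two identity blocks. This leaves $\diag(I,L\Xi L^\sim,0)$, where $L\Xi L^\sim=-L_2W^{-1}L_2^\sim$.

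Finally, $L_1=L_2C(zI-A)^{-1}$, so $L_2(z)$ has full row rank at all but finitely many points. At such points of the unit circle $L_2W^{-1}L_2^\sim$ is positive definite. Its determinant is therefore not identically zero.
\end{proof}

We turn to Galois groups. Let $\fS_k$ and $\fA_k$ be the symmetric and alternating groups. Suppose that $\chi(z)=\psi(z+z^{-1})$, with $\deg\psi=k$, has $2k$ distinct roots $\lambda_1^{\pm1},\dots,\lambda_k^{\pm1}$. Its Galois group lies in
\[
\fW_k=\mathbb F_2^k\rtimes\fS_k,
\]
where the unit vector $e_i\in\mathbb F_2^k$ exchanges $\lambda_i$ with $\lambda_i^{-1}$. The image of the Galois group in $\fS_k$ is the Galois group of $\psi$. Let $\fE\subset\mathbb F_2^k$ consist of the vectors of even weight, and let $\fH_k=\fE\rtimes\fA_k$. This subgroup is normal in $\fW_k$, so it does not depend on the labelling of the roots.

\begin{lemma}\label{group}
Let $k\ge5$. A subgroup $\fN$ of $\fW_k$ that is normalized by $\fH_k$ and has a non-trivial image in $\fS_k$ contains $\fH_k$.
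\end{lemma}

\begin{proof}
The group $\fA_k$ is simple and has trivial centralizer in $\fS_k$. Hence a non-trivial subgroup of $\fS_k$ normalized by $\fA_k$ contains $\fA_k$, and this applies to the image of $\fN$. Choose $g\in\fN$ with image $(1\,2\,3)$. Its commutator with $e_1+e_4\in\fH_k$ is $e_1+e_2$, which thus lies in $\fN$. Conjugation by $\fA_k$ gives $\fE\subseteq\fN$. In $\fW_k/\fE\cong\mathbb F_2\times\fS_k$, the commutator subgroup of $\fN/\fE$ contains $\{0\}\times\fA_k$, because $\fA_k$ is perfect. The preimage of $\{0\}\times\fA_k$ is $\fH_k$.
\end{proof}

Fix $k\ge5$. Let $\M$ be either $\real$ or the field of quotients of real analytic functions on an open ball. A tower of fields $\K_0\subseteq\dots\subseteq\K_t\subseteq\M$ is \emph{admissible} if each step $\K\subseteq\K'$ is of one of three kinds:
\begin{description}
\item[(a)] $\K'$ is a finite Galois extension of $\K$;
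\item[(b)] $\K'$ lies in a finite Galois extension of $\K$ whose group has no subquotient isomorphic to $\fA_k$;
\item[(c)] $\K'=\K(f)$ with $f$ transcendental over $\K$.
\end{description}
In (a) the group is unrestricted; what matters is that $\K'$ lies in the real field $\M$.

\begin{lemma}\label{persist}
Consider an admissible tower. Let $\psi\in\K_0[w]$ have degree $k$ and distinct roots in $\M(\ii)$, not all of them in $\M$.
\begin{description}
\item[(i)] If $\Gal(\psi/\K_0)\supseteq\fA_k$, then $\Gal(\psi/\K_t)\supseteq\fA_k$.
\item[(ii)] If $\chi(z)=\psi(z+z^{-1})$ has $2k$ distinct roots and $\Gal(\chi/\K_0)\supseteq\fH_k$, then $\Gal(\chi/\K_t)\supseteq\fH_k$.
\end{description}
\end{lemma}

\begin{proof}
It suffices to treat one step $\K\subseteq\K'$. A step (c) changes neither group. Let $\K''=\K'$ in case (a), and let $\K''$ be the given Galois extension in case (b). For $\psi$ and for $\chi$, the group over $\K''$ is normal in the group over $\K$ and is contained in the group over $\K'$. By Lemma \ref{group} and the beginning of its proof, we need only show that $\Gal(\psi/\K'')$ is non-trivial.

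In case (a), complex conjugation of $\M(\ii)$ fixes $\K''$ and moves a root of $\psi$. In case (b), if $\psi$ split over $\K''$, then $\Gal(\psi/\K)\supseteq\fA_k$ would be a quotient of $\Gal(\K''/\K)$, which is excluded.
\end{proof}

\begin{lemma}\label{tower}
Consider a direct procedure of degree $d<k$.
\begin{description}
\item[(i)] If it is algebraic and halts on a rational input, all the numbers it computes lie in an admissible tower over $\mathbb Q$, with $\M=\real$.
\item[(ii)] Suppose that it halts on a non-null subset $\gE$ of an open set of inputs $\theta$. Then this open set contains a ball on which there is an admissible tower $\real(\theta)=\K_0\subseteq\dots\subseteq\K_t$ with the following property: on one non-null subset of $\gE$ in the ball, every computed quantity agrees with an element of $\K_t$.
\end{description}
\end{lemma}

\begin{proof}
{\bf (i)} The eigenvalues of a real symmetric matrix generate a real splitting field, which is a step (a). A radical lies in a solvable Galois extension, which is a step (b). If (P3) is applied to $g\in\K(\ii)[z]$, its outputs lie in the splitting field of $(z^2+1)g\bar g$. The group of this field has a subgroup of index two that embeds in $\fS_d\times\fS_d$. Since $\fA_k$ is simple and has more than $d!$ elements, this too is a step (b).

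{\bf (ii)} There are countably many finite paths, so we may assume that all inputs in $\gE$ follow the same one. We use two facts repeatedly. An analytic function on a ball that vanishes on a non-null set is zero. If open balls cover $\gE$ up to a null set, one of them meets $\gE$ in a non-null set. Thus we may discard poles and shrink the ball as needed; restriction to a smaller ball preserves the tower already built.

We follow the path, keeping a field $\K$ that is closed under the partial derivatives $\partial$. Finite extensions retain this property. Arithmetic does not enlarge $\K$, and a radical is analytic where its argument is positive. For (P2) and (P3), take the square-free part, over $\K(\ii)$, of the polynomial concerned. Outside the zero set of its discriminant, the roots are locally analytic with constant multiplicities. Shrink the ball and $\gE$ so that they are analytic and are listed in a fixed order on $\gE$. For (P2), their imaginary parts vanish on $\gE$, hence identically. The argument of {\bf (i)} now applies to all these operations.

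It remains to treat (P4), with argument $f\in\K$. Let $g=\log f$ or $g=\arctan f$, so that $\partial g\in\K$. If $g$ is transcendental, we have a step (c). If it is algebraic of degree $\ell$, all its conjugates have the same derivatives. Then $g-\operatorname{tr}(g)/\ell$ is a real constant, and $g\in\K$.

Let $h=\exp f$ or $h=\exp(\ii f)$, so that $\partial h/h\in\K(\ii)$. If $h$ is algebraic of degree $\ell$ over $\K(\ii)$, then $h^\ell$ divided by the norm of $h$ is constant, so $h^\ell\in\K(\ii)$. In this case $h$, $\bar h$ and $\ii$ lie in a solvable Galois extension of $\K$, and we have a step (b). Otherwise, adjoining $\exp f$ is a step (c), while adjoining $\cos f$ and then $\sin f$ is a step (c) followed by a step (a). We always adjoin the sine and cosine together, so the new field is closed under differentiation in each case.
\end{proof}

\section{Main results}

\subsection{The spectrum of the terminal equation}

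For a family of type I or II with index $k$, consider the parameters for which $\chi_{\Sigma(\theta)}$ has exactly $2k$ non-zero roots, all simple. Let $\Theta_{\rm r}$ be the set of these parameters for which all the roots are real, and let $\Theta_{\rm c}$ be the set of the others. By Lemma \ref{inv}, the terminal order is $k$ on both sets. On $\Theta_{\rm c}$, the closed-loop matrix of every solution of (\ref{terminal}) has a non-real eigenvalue.

\begin{proposition}\label{full}
For every family of type I or II, the following statements hold.
\begin{description}
\item[(i)] We have $\chi_{\Sigma(\theta)}\doteq\chi(z)=\psi(z+z^{-1})$, where $\psi\in\real(\theta)[w]$ has degree $k$. Over $\real(\theta)$, the roots of $\chi$ are distinct and its Galois group is $\fW_k$.
\item[(ii)] The sets $\Theta_{\rm r}$ and $\Theta_{\rm c}$ are open and non-empty, and the complement of their union in $\Theta$ is null. On this union, $\chi$ has no root on the unit circle.
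\item[(iii)] For almost all $\theta$, the pair in $\Sigma(\theta)$ is stabilizable, so CGDARE($\Sigma(\theta)$) has a solution.
\end{description}
\end{proposition}

\begin{proof}
We apply Lemma \ref{formula} to write
\begin{equation}\label{chi}
\chi=\det(M\Omega M^\sim),\qquad \Omega=W^{-1},
\end{equation}
where $M$ is a $q\times p$ polynomial matrix whose row degrees add up to $k$. We also find a constant $p\times(q+1)$ matrix $Y$ such that the vector $y(z)$ of signed maximal minors of $MY$ has the following property.
\begin{description}
\item[($*$)] For every monic polynomial $\pi$ of degree $k$ there are $a,b\in\real^{q+1}$ and, in type II, a matrix $J$, all affine in the coefficients of $\pi$, such that $a^\top y=1$ and $b^\top y=\pi$.
\end{description}

In type I, take $[\,C\ \ D\,]=I$, $W=\Pi$ and $L=[\,-I\ \ M\,]$ with $M=[\,A-zI\ \ B\,]$. By Heymann's lemma and pole assignment \cite[Chapter 2]{Wonham}, there are $K$, $g$ and a non-singular $U$ such that $U^{-1}(A+BK)U$ is the upper shift matrix and $U^{-1}Bg=e_n$. For $Y=\smat{U&0\\KU&g}$, the vector $y$ is a non-zero constant multiple of $(1,z,\dots,z^n)^\top$. This gives ($*$).

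In type II, let $\eta_1,\dots,\eta_q$ be the left Kronecker indices, of which the first $s$ are positive and the rest zero. The Kronecker form \cite[Chapter XII]{Gant} provides a matrix $L$ as in Lemma \ref{formula}, whose $i$-th row is $(1,z,\dots,z^{\eta_i})$ in the coordinates of the $i$-th left singular block. Write this row as $\sum_j\ell_{ij}z^j$ in the original coordinates, and let $P_1=\diag(I_n,0)$ be the coefficient of $-z$ in $P$. The blocks show that the $k$ vectors $\ell_{ij}P_1$ with $j<\eta_i$ are independent, that $\ell_{i\eta_i}P_1=0$, and that the vectors $\ell_{i\eta_i}$ are independent.

Output injection replaces $L$ by $[\,L_1\ \ M\,]$ with $M=L_2-L_1J$. Consequently, $J$ assigns freely all coefficients of degree less than $\eta_i$ in the $i$-th row of $M$. The coefficients of degree $\eta_i$ form a fixed matrix $M_h$ of rank $q=p-r<p$. Choose $Y$ of full column rank with $M_hY=[\,I_q\ \ 0\,]$. Put $i'=i+1$ for $i<s$, and $s'=q+1$. Given polynomials $f_i$ of degree less than $\eta_i$, we can choose $J$, affine in their coefficients, so that the $i$-th row of $MY$ is
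\[
z^{\eta_i}e_i^\top+f_i\,e_1^\top-e_{i'}^\top\quad(i\le s),\qquad\qquad e_i^\top\quad(s<i\le q).
\]
The minor that omits the first column is $\pm1$, and $MYy=0$. Up to a fixed sign, therefore, $y_1=1$ and $y_{i'}=z^{\eta_i}y_i+f_i$. Hence
\[
y_{q+1}=z^k+\sum_{i=1}^s f_i\,z^{\eta_{i+1}+\dots+\eta_s}.
\]
This is an arbitrary monic polynomial of degree $k$, and ($*$) follows.

{\bf (i)} The determinant (\ref{chi}) is invariant under $z\mapsto z^{-1}$, its exponents lie in $[-k,k]$, and its coefficients are polynomials in $(J,\Omega)$. These variables generate $\real(\theta)$. Recall that a specialization which preserves the degree and leaves the roots distinct cannot increase the order of the Galois group \cite[Chapter VII, \S2]{Lang}.

Let the coefficients of $\pi$ and the entries of a symmetric matrix $W_1$ of order $q+1$ be indeterminates. Take $J$ as in ($*$) and $\Omega=YW_1^{-1}Y^\top$. The Cauchy--Binet formula gives
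\begin{equation}\label{cb}
\chi=\frac{y^\sim W_1y}{\det W_1}.
\end{equation}
Drop the scalar denominator and specialize further to $W_1=ab^\top+ba^\top$. The result is $\pi+\pi^\sim$. As a polynomial in $w=z+z^{-1}$, it is monic of degree $k$ with algebraically independent coefficients. So its roots in $z$ are $\lambda_i^{\pm1}$ with $\lambda_1,\dots,\lambda_k$ algebraically independent, and every element of $\fW_k$ defines an automorphism. Thus the original $\chi$ has $2k$ distinct roots, and its group, which lies in $\fW_k$, is all of $\fW_k$.

{\bf (ii)} By {\bf (i)}, the leading coefficient and the discriminant of $z^k\chi$ vanish only on a null set. Elsewhere the number of real roots is locally constant. Since $\chi\ge0$ on the unit circle, any root there is multiple.

Take $\pi$ with simple roots in $0<|z|<1$. With $W_1=bb^\top+\varepsilon I$, the numerator of (\ref{cb}) is $\pi\pi^\sim+O(\varepsilon)$. Fix a small $\varepsilon>0$ and then add a small positive multiple of $I$ to $\Omega$. This gives a point of $\Theta_{\rm r}$ if all roots of $\pi$ are real, and a point of $\Theta_{\rm c}$ otherwise.

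{\bf (iii)} Only type II needs proof. An unreachable eigenvalue $z\ne0$ gives a non-zero left null vector $[\,\xi^\top\ \ 0\,]$ of the system matrix. This vector is a combination of the rows of $[\,L_1(z)\ \ M(z)\,]$, so $M(z)$ loses rank and $y(z)=0$. For every $J$, the polynomial $\pm y_{q+1}$ is monic of degree $k$. Its resultant with $y_1$ is a polynomial in $J$, equal to $\pm1$ for the choices made above. Hence $y$ has no zero for almost all $J$.
\end{proof}

\subsection{The values of a solution}

The next result is what allows us to exclude partial information about a solution, and not just its complete computation.

\begin{proposition}\label{value}
Let $\K$ be a field of characteristic zero and let $k\ge5$. Let $Z\in\K^{2k\times2k}$ be symplectic with distinct eigenvalues, and suppose that the Galois group of its characteristic polynomial contains $\fH_k$. Let $\Delta$ be a symmetric matrix of order $k$ over an extension of $\K$, whose graph is $Z$-invariant. Then
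\[
x^\top\Delta x\notin\K\qquad\text{for every non-zero }x\in\K^k.
\]
\end{proposition}

\begin{proof}
The graph is Lagrangian, so it uses one eigenvalue from each reciprocal pair. Label these $\lambda_1,\dots,\lambda_k$. In particular, $\Delta$ has entries in the splitting field, over which we work. Let $\smat{u_i\\ \Delta u_i}$ be an eigenvector for $\lambda_i$, and put $U=[\,u_1\ \cdots\ u_k\,]$. The change of coordinates
\[
\bmat{v\\ \mu}\mapsto\bmat{U^{-1}v\\U^\top(\mu-\Delta v)}
\]
is symplectic and sends these eigenvectors to $\smat{e_i\\0}$. Eigenvectors for non-reciprocal eigenvalues are orthogonal for the symplectic form. After scaling, the eigenvector for $\lambda_j^{-1}$ therefore becomes $\smat{He_j\\e_j}$, for a symmetric matrix $H$.

Let $\mathcal I\subseteq\{1,\dots,k\}$ have even cardinality. The Galois group contains an automorphism $\sigma$ that inverts $\lambda_i$ for $i\in\mathcal I$ and fixes the other $\lambda_i$. The graph of $\sigma(\Delta)$ is the invariant subspace for this new selection. In the new coordinates it is the graph of the symmetric matrix $N=U^\top(\sigma(\Delta)-\Delta)U$. Hence
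\[
Ne_i=0\quad(i\notin\mathcal I),\qquad NHe_j=e_j\quad(j\in\mathcal I).
\]
It follows that the principal submatrix $H_{\mathcal I}$ is non-singular, and that $N$ is $H_{\mathcal I}^{-1}$ bordered by zeros.

Suppose that $x\in\K^k$ is non-zero and $x^\top\Delta x\in\K$. With $\xi=U^{-1}x$, we obtain
\begin{equation}\label{vanish}
\xi_{\mathcal I}^\top H_{\mathcal I}^{-1}\xi_{\mathcal I}=\sigma(x^\top\Delta x)-x^\top\Delta x=0 .
\end{equation}
The subgroup $\fA_k$ fixes $x=\sum_i\xi_iu_i$ and permutes the lines spanned by the $u_i$ transitively. Since some $\xi_i$ is non-zero, all of them are. For $\mathcal I=\{i,j\}$, equation (\ref{vanish}) reads $H_{jj}\xi_i^2-2H_{ij}\xi_i\xi_j+H_{ii}\xi_j^2=0$. Setting $t_i=H_{ii}/\xi_i^2$, we find
\[
H_{ij}=\tfrac12\,\xi_i\xi_j(t_i+t_j)\qquad\text{for all }i,j.
\]
Thus $H$ has rank at most two. This contradicts the non-singularity of $H_{\mathcal I}$ for $|\mathcal I|=4$.
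\end{proof}

\subsection{Optimality of the reduction}

\begin{theorem}\label{main}
Consider a family of type I or II with index $k$, and let $\gU(\theta)$ be the subspace produced by the reduction of $\Sigma(\theta)$.
\begin{description}
\item[(i)] A direct procedure of degree $k$ computes all solutions of CGDARE($\Sigma(\theta)$) for every $\theta\in\Theta_{\rm r}\cup\Theta_{\rm c}$. If $k\le4$, operation {\rm(P3)} is not needed. On $\Theta_{\rm r}$, operations {\rm(P1)} and {\rm(P2)} suffice for every $k$.
\item[(ii)] Let $k\ge5$, and consider any direct procedure of degree less than $k$. The set of $\theta\in\Theta_{\rm c}$ on which it returns a pair $(x,\gamma)$ such that
\[
x\notin\gU(\theta)\quad\text{and}\quad \gamma=x^\top Xx\ \text{ for some solution $X$ of CGDARE($\Sigma(\theta)$)}
\]
is a null set.
\end{description}
\end{theorem}

\begin{proof}
{\bf (i)} Perform the reduction and find the roots $w_1,\dots,w_k$ of $\psi$. They give the eigenvalues of $Z$. For each of the $2^k$ selections of one eigenvalue per pair, compute the invariant subspace, test whether it is the graph of a real solution of (\ref{terminal}), and apply (\ref{decomp}).

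The roots $w_i$ are supplied by (P3). For $k\le4$ they follow from the formulas of Cardano and Ferrari, using (P1) and (P4). On $\Theta_{\rm r}$ they are real and distinct, and we use Hermite's matrices
\[
N_0=[s_{i+j}],\qquad N_1=[s_{i+j+1}],\qquad 0\le i,j<k,
\]
where the power sums $s_j=\sum_i w_i^j$ come from Newton's identities. If $V$ is the Vandermonde matrix of the $w_i$, then $N_0=VV^\top>0$ and $N_1=V\diag(w_i)V^\top$. With the Cholesky factorization $N_0=UU^\top$, the $w_i$ are the eigenvalues of the symmetric matrix $U^{-1}N_1U^{-\top}$.

{\bf (ii)} Suppose that the set $\gE$ in question is not null. Extend the procedure so that it also performs the reduction and computes
\[
Z,\qquad \hat x=T^\top x,\qquad \hat\gamma=\gamma-x^\top X_0x.
\]
Its degree is unchanged. For $\theta\in\gE$ we have $\hat x\ne0$, and $\hat\gamma=\hat x^\top\Delta(\theta)\hat x$ for some solution $\Delta(\theta)$ of (\ref{terminal}).

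Lemma \ref{tower} gives a ball in $\Theta_{\rm c}$ and an admissible tower from $\real(\theta)$ to a field $\K$ that contains the entries of $Z$, $\hat x$ and $\hat\gamma$. Identities valid on a non-null set hold in $\K$. Thus $Z$ is symplectic over $\K$ and, by Lemma \ref{inv}, its characteristic polynomial is the monic multiple of $z^k\chi$. Also $\hat x\ne0$ in $\K^k$.

Shrink the ball, keeping a non-null part of $\gE$, so that the roots of $\chi$ are analytic. At a point of $\Theta_{\rm c}$ some root $\lambda$ is neither real nor on the unit circle, so $\lambda+\lambda^{-1}$ is not real. Hence $\psi$ has a root outside $\M$. Proposition \ref{full} and Lemma \ref{persist} give $\Gal(\chi/\K)\supseteq\fH_k$.

The graph of $\Delta(\theta)$ is the image of one of $2^k$ spectral projectors of $Z$, each with entries in $\M(\ii)$. On a non-null subset of $\gE$ the projector is the same, and the same $k$ of its columns span its image. There $\Delta(\theta)$ agrees with a single matrix $\Delta$ over $\M(\ii)$. This matrix is symmetric, its graph is $Z$-invariant, and $\hat x^\top\Delta\hat x=\hat\gamma\in\K$. This contradicts Proposition \ref{value}.
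\end{proof}

\begin{corollary}\label{cor}
For a family of type I or II with $k\ge5$, the least degree of a direct procedure that returns a solution on a non-null subset of $\Theta_{\rm c}$ is exactly the terminal order $k$. In particular, on no such subset can a solution be assembled by {\rm(P1)}, {\rm(P2)} and {\rm(P4)} from unmixed solutions of finitely many CGDAREs of order less than $k$.
\end{corollary}

\begin{proof}
A procedure that returns $X$ can also return $(x,x^\top Xx)$, where $x$ is the first column of $T$. Apply Theorem \ref{main}, and recall from Section \ref{sec2} that the smaller equations can be handled in degree $k-1$.
\end{proof}

\begin{remark}
Taking $X=\bar X$ gives a statement about optimal control. The reduction of \cite{NF} yields the optimal cost $x^\top X_0x$ from every state $x\in\gU$. In the setting of Theorem \ref{main}(ii), a procedure of degree less than $k$ almost never yields the optimal cost from any other state, even if it is allowed to choose that state itself.
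\end{remark}

\begin{remark}
The condition on invariant zeros in type II cannot simply be omitted. If $C=0$, $D=I$ and $A$ is non-singular, the terminal order is $n$, yet $X=0$ is a solution for every $J$ and $W$.
\end{remark}

\section{Numerical examples}

A solution of one fixed equation could be stored in real constants. For individual equations we therefore consider algebraic procedures.

\begin{example}\label{ex1}
Let $n=7$ and $m=2$. Let $A$ be the upper shift matrix, $B=[\,e_6\ \ e_7\,]$, $R=0$, $S=0$, and
\[
x^\top Qx=(x_1+x_6)^2+5(x_3+x_6)^2+9(x_5+x_6)^2+x_6^2 .
\]
The pair $(A,B)$ is reachable, so solutions exist. The cost is a positive definite form $W$ in the outputs $Cx=(x_1,x_3,x_5,x_6)^\top$, with $D=0$. The kernel of $P(z)$ is one-dimensional for every $z$, and in Lemma \ref{formula} we may take
\[
L_2=\bmat{z^2&-1&0&0\\0&z^2&-1&0\\0&0&z&-1}.
\]
Its signed maximal minors are $y=\pm(1,z^2,z^4,z^5)^\top$. As in (\ref{cb}),
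\[
\chi_\Sigma\doteq y^\sim Wy=(z^5+z^{-5})+5(z^3+z^{-3})+9(z+z^{-1})+31=\psi(z+z^{-1}),
\]
where $\psi(w)=w^5-w+31$. So the terminal order is $5$. The first reduction step removes $e_1$ and the second removes $e_7$. Thus $\gU=\operatorname{span}\{e_1,e_7\}$, and every solution has $Xe_1=Qe_1$ and $Xe_7=0$. In particular $R+B^\top XB$ is singular, so the standard Riccati equation has no solution.

The polynomial $\psi$ has only one real root. It is irreducible modulo $5$ and equals $(w^2+w+1)(w^3+w^2+1)$ modulo $2$, so its Galois group is $\fS_5$. Its discriminant $5^5\cdot31^4-4^4$ is not divisible by $61$, whereas its roots satisfy
\[
\prod_{i=1}^5(w_i^2-4)=\psi(2)\,\psi(-2)=61 .
\]
At a prime of the splitting field above $61$, one of the algebraic integers $w_i^2-4$ therefore has valuation one and the others have valuation zero. By conjugation, this happens for each $i$. Hence these five numbers are independent modulo squares, and $\Gal(\chi_\Sigma/\mathbb Q)=\fW_5$.

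Lemmas \ref{persist} and \ref{tower}(i) and Proposition \ref{value} now apply as in the proof of Theorem \ref{main}. The reduction gives $X_{11}=1$ and $X_{77}=0$, but \emph{no algebraic procedure of degree at most $4$ computes any of $X_{22},\dots,X_{66}$, for any solution $X$}.
\end{example}

\begin{remark}
Example \ref{ex1} also gives a bound on approximation. Allow $t\ge1$ operations (P1) and (P2), starting from $0$, $1$ and the data, with matrix orders and radical indices at most a fixed $N$. Each operation multiplies the degree of the generated field by at most $N!$. It also multiplies $1+h$ by at most a constant, where $h$ is the largest logarithmic Weil height so far. For (P2), this is because the height of an eigenvalue is at most $\log N$ plus the sum of the heights of the entries.

The difference between any output and $X_{22}$ is non-zero by Example \ref{ex1}. Liouville's inequality $|\alpha|\ge\exp(-h(\alpha)\deg\alpha)$ for algebraic $\alpha\ne0$ \cite[Section 1.5]{BG} shows that its modulus is at least $\exp(-c^t)$, where $c$ depends only on $N$. Accuracy $\varepsilon$ thus requires $\Omega(\log\log(1/\varepsilon))$ operations. For the stabilizing solution of the terminal equation, Newton's method \cite{LR} attains this order with arithmetic alone.
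\end{remark}

\begin{example}\label{ex2}
For special data, the solutions may agree on a subspace much larger than $\gU$. We show that it may still be impossible to reach it.

Let $n=2j$ with $j\ge5$. Choose a monic $\psi\in\mathbb Q[w]$ of degree $j$ with Galois group $\fS_j$, with $j-2$ simple roots in $(-2,2)$ and two non-real roots. Such a polynomial exists by weak approximation: the root pattern is an open condition, and prescribed reductions modulo three primes force a $j$-cycle, a $(j-1)$-cycle and a transposition. Let $(A,B)$ be the reachable single-input companion pair of $z^j\psi(z+z^{-1})$, and let $Q=0$, $S=0$ and $R=1$. The equation is already terminal, so $\gU=\{0\}$.

Let $\mathcal C$ be the real spectral subspace of $A$ for its $n-4$ eigenvalues on the unit circle. Let $X$ be a solution and let $Av=\lambda v$ with $|\lambda|=1$. Multiplying the equation by $v^*$ and $v$ gives $B^\top Xv=0$. The equation then gives $Xv=\lambda A^\top Xv$, and reachability implies $Xv=0$. Thus all solutions vanish on $\mathcal C$.

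Conversely, let $U\in\real^{n\times2}$ span the spectral subspace of $A^\top$ for the two eigenvalues inside the circle, or for the two outside. Write $U^\top A=A_2U^\top$ and $B_2=U^\top B$. The solution $H$ of $A_2HA_2^\top-H=B_2B_2^\top$ is definite, and $UH^{-1}U^\top$ solves the Riccati equation by the matrix inversion lemma. The kernels of these two solutions intersect in $\mathcal C$. Since $X=0$ is also a solution, $\mathcal C$ is exactly the subspace on which all solutions agree.

Nevertheless, \emph{no algebraic procedure of degree less than $n/2$ finds a non-zero vector of $\mathcal C$}. The minimal polynomial of such a vector under $A+A^{-1}$ would be a factor of $\psi$, of degree between $1$ and $j-2$, with coefficients in the top field of an admissible tower. By Lemma \ref{persist}(i) with $k=j$, however, $\psi$ remains irreducible over that field.
\end{example}

\section*{Concluding remarks}

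In the families considered here, the reduction of \cite{NF} generically leaves two possibilities. If the terminal order is at most four, or the terminal spectrum is real, the equation can be solved completely by elementary functions and symmetric eigenvalue problems. Otherwise these tools, together with all polynomial equations of lower degree, do not add a single value $x^\top Xx$ to those that the reduction provides. The bound concerns exact computation in finitely many steps; the Schur and Newton methods avoid it by being iterative. We have not determined the corresponding optimal subspace for general systems with non-zero invariant zeros.

\end{document}
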